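# Unbiased Federated Learning with Anonymous, Stateless Clients: Optimal Round Complexity and the Price of Non-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uneven client availability biases federated learning. Existing remedies need known availability statistics, client identifiers, or state that a client keeps between rounds, and cross-device systems often provide none of these. We determine what can be achieved without them. Suppose that $m$ clients are available independently, with unknown probabilities of at least $\delta$. We propose FedCRE, whose server sees only the sum of the uploaded gradients and the number of uploaders. Under stationary availability it reaches a fixed relative accuracy $\gamma$ on non-convex objectives in $O(m^{r-2})$ rounds, where $r$ is an explicit integer of order $\log(2/\gamma)/\sqrt\delta$. We prove that no algorithm has a smaller exponent. The same complexity holds when the probabilities drift by $m^{-b}$ per round with $b>1-1/r$, and it becomes superpolynomial when $b<1-1/r$. Under unrestricted drift the complexity is $e^{\Theta(m)}$. If only window averages of the probabilities are bounded below, no number of rounds improves on plain averaging. One bit of client state removes all of these barriers.

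## 1 Introduction

In federated learning, a server trains a model on data that stays with the clients (McMahan et al., 2017). Only some clients can be reached in each round. Those that are reachable more often gain more influence, so the trained model solves the wrong problem.

Recent methods remove this bias with less and less memory. MIFA stores a gradient for every client (Gu et al., 2021). FedAU keeps a few counters per client and assumes stationary availability (Wang and Ji, 2024). Xiang et al. (2024, 2026) handle non-stationary availability by having each client scale its update by the time since its last visit. Their FedSWE algorithm even allows availability probabilities to vanish for a while.

Each of these methods links different visits of the same client. In the standard description of cross-device learning, however, clients cannot be addressed individually and keep no state (Kairouz et al., 2021). This leaves a basic question open.

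> *Can availability bias be removed when no two visits can be linked, and at what cost?*

The server can wait for a round in which everyone is present, but this takes up to $\delta^{-m}$ rounds. We show that polynomially many rounds suffice for any fixed accuracy, provided that availability is close enough to stationary. We also determine how close it must be.

**Contributions.** Fix an accuracy better than the worst-case bias of plain averaging. Apart from a discrete set of boundary values, it determines an integer $r\ge2$ (Corollary 1).

- In Section 5 we give FedCRE, which uses the same messages as FedAvg with secure aggregation. It needs $O(m^{r-2})$ rounds (Theorem 1). To our knowledge, it is the first method that reaches arbitrarily small fixed bias in polynomially many rounds without identifiers, client state or side information.
- We prove that every algorithm with anonymous, stateless clients needs $\Omega(m^{r-2})$ rounds, even with unlimited computation, communication and server memory (Theorem 2).
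- We determine the price of non-stationarity, as shown in the table (Theorems 3 and 4).

| Availability | Optimal number of rounds |
|---|---|
| Stationary, or drift $m^{-b}$ per round with $b>1-1/r$ | $\Theta(m^{r-2})$ |
| Drift $m^{-b}$ per round with $b<1-1/r$ | superpolynomial in $m$ |
| Arbitrary $p_i^t\ge\delta$ (Xiang et al., 2024) | $e^{\Theta(m)}$ |
| Window averages at least $\delta$ (Xiang et al., 2026) | infinite |

With one bit per client, $O(\log m)$ expected rounds suffice in every row (Proposition 1). The paper is theoretical and reports no experiments.

## 2 Related Work

### 2.1 Correcting availability bias

Inverse-probability weighting needs each client's probability to be known or estimated (Perazzone et al., 2022; Wang and Ji, 2024; Morishita, 2026). Stale-gradient methods keep a vector per client, on the server or on the device (Gu et al., 2021; You and Pu, 2025). FedAWE and FedSWE keep a local model and a time stamp (Xiang et al., 2024, 2026). Methods without such information assume balanced participation (Wang and Ji, 2022) or work with the client weights that participation induces (Rahimi and Kalogerias, 2026).

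Su et al. (2023) prove error floors when an adversary can silence clients. In our lower bounds every client keeps returning, and the difficulty comes from anonymity alone.

### 2.2 Inference from unlabeled counts

The variance of repeated counts is a classical source of information about population size (Olkin et al., 1981; Royle, 2004). Our estimator uses the formula of Good (1975) for cumulants. The Chebyshev polynomial in our algorithm, and the dual moment-matching argument, follow the approach of Wu and Yang (2019) to support-size estimation. There, unlike here, repeated observations of one item can be recognized.

Sums of Bernoulli variables with matching power sums are known to be close in total variation (Roos, 2000; Daskalakis and Papadimitriou, 2015), and their individual parameters are hard to learn (Diakonikolas et al., 2016). To obtain the exact exponent we need a Hellinger bound, together with populations of different sizes whose power sums match exactly. We prove both.

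**Notations.** The letters $C,c>0$ denote absolute constants that may change between occurrences. $\mathcal T_j$ is the Chebyshev polynomial of degree $j$. $\mathrm{TV}$ is total variation distance, and $H^2(\mathcal P,\mathcal P')=\sum_k(\sqrt{\mathcal P(k)}-\sqrt{\mathcal P'(k)})^2$. Recall that $\mathrm{TV}\le H$, and that $\mathrm{TV}$ and $H^2$ are subadditive over product measures.

## 3 Problem Formulation

A server and $m\ge2$ clients minimize $F=\frac1m\sum_{i=1}^mF_i$ over $\mathbb R^d$. Client $i$ is available in round $t$ with an unknown probability $p_i^t$. Availability events are independent across clients and rounds, and independent of the data samples. Fix $\delta\in(0,1/2]$. We study two classes of dynamics.

**Assumption 1 (drift $\nu$).** For all $i$ and $t$, $p_i^t\ge\delta$ and $|p_i^{t+1}-p_i^t|\le\nu$.

**Assumption 2 (window $P$).** For all $i$ and $k$, $\frac1P\sum_{t=kP}^{(k+1)P-1}p_i^t\ge\delta$.

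The case $\nu=0$ is stationary availability, and $\nu=1$ is the model of Xiang et al. (2024). Assumption 2 is the model of Xiang et al. (2026).

**Definition 1.** In a *zero-state algorithm*, all clients run the same program, have no identifier or persistent random seed, and keep nothing between rounds. In each round the server meets the available clients in random order and may interact with them arbitrarily. It has unlimited memory and knows $m$ and the parameters of the assumptions.

**Remark 1.** Such an algorithm can be simulated from the sequence of multisets of the available clients' local problems. Our lower bounds use only this property. Their hard instances contain many clients with the same data distribution. If instead every client holds a fixed, distinct data set and discloses its hash, the hash acts as an identifier and these instances are excluded.

## 4 Fluctuations Reveal What Averages Hide

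Let $N_t$ be the number of clients available in round $t$, and let $G_t$ be the sum of their gradient estimates. Secure aggregation (Bonawitz et al., 2017) supplies both.

**Example 1 (Heterogeneity).** Ten clients that are always available contribute as much, on average, as a hundred clients that are available with probability $0.1$. But the first head count has variance $0$ and the second has variance $9$. More generally, for two stationary rounds at the same model $x$,
$$\mathbb E\,G_1=\sum_ip_i\nabla F_i(x),\qquad \tfrac12\,\mathbb E[(G_1-G_2)(N_1-N_2)]=\sum_ip_i(1-p_i)\nabla F_i(x).$$
Adding $0.1$ times the first statistic to the second gives each of the 110 clients the weight $0.1$.

**Example 2 (Non-stationarity).** Now let the hundred clients take turns in groups of ten. Assumption 2 holds with $\delta=0.1$ and $P=10$. Their head count is always ten, so it cannot be told apart from that of ten clients who are always available.

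## 5 Federated Cumulant Re-Equalization (FedCRE)

FedCRE extends Example 1 to an arbitrary order $r\ge2$.

### 5.1 Chebyshev weights

Define
$$\theta=\ln\frac{1+\sqrt\delta}{1-\sqrt\delta},\qquad \gamma_j=\frac1{\cosh(j\theta)},\qquad y(p)=\frac{1+\delta-2p}{1-\delta}.$$
The map $y$ sends $[\delta,1]$ onto $[-1,1]$, and $y(0)=\cosh\theta$. In particular $\gamma_1=\frac{1-\delta}{1+\delta}$. The polynomial $Q(p)=1-\gamma_r\mathcal T_r(y(p))$ satisfies
$$Q(0)=0,\qquad |Q(p)-1|\le\gamma_r\quad\text{for }p\in[\delta,1].\tag{1}$$
Our aim is to give client $i$ the weight $Q(p_i)$ without learning $p_i$.

### 5.2 Cumulant aggregation

Let $\kappa_j(p)$ be the $j$th cumulant of a Bernoulli$(p)$ variable. It is a polynomial of degree $j$ that vanishes at $0$. Hence $Q=\sum_{j=1}^rc_j\kappa_j$, with coefficients that depend only on $r$ and $\delta$. Under stationary availability, the statistic $U_j$ below has mean $\sum_i\kappa_j(p_i)\nabla F_i(x)$.

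> **Algorithm 1: FedCRE.** Inputs: $r$, $\delta$, step size $\lambda$, number of blocks $K$, initial model $x^0$.
>
> For $k=0,\dots,K-1$:
>
> 1. For $r$ consecutive rounds, broadcast $x^k$. Each available client uploads the average of $s$ fresh stochastic gradients at $x^k$. The server records $(G_t,N_t)$ for $t=1,\dots,r$.
> 2. Set $U_1=G_1$. For $2\le j\le r$, with $\omega=e^{2\pi\mathrm i/j}$, set
> $$U_j=\frac1j\,\mathrm{Re}\Big[\Big(\sum_{t=1}^j\omega^tG_t\Big)\Big(\sum_{t=1}^j\omega^tN_t\Big)^{j-1}\Big].$$
> 3. Set $g^k=\frac1m\sum_{j=1}^rc_jU_j$ and $x^{k+1}=x^k-\lambda g^k$.
>
> Output one of $x^0,\dots,x^{K-1}$ uniformly at random.

The server stores $O(r)$ vectors. It never estimates an availability probability.

## 6 Convergence Analysis

### 6.1 Assumptions

**Assumption 3.** Each $\nabla F_i$ is $L$-Lipschitz, and $F(x^0)-\inf F\le\Delta$. Stochastic gradients are independent and unbiased, with variance at most $\sigma^2$. For all $x$,
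$$\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2.$$

The goal is an output $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$, where $0<2\varepsilon^2\le L\Delta$. Put
$$h=\sqrt{\varepsilon^2+\zeta^2},\qquad\gamma=\frac\varepsilon h,\qquad\Lambda=\frac{L\Delta\,(h^2+\sigma^2/s)}{\varepsilon^4}.$$
We call $\gamma$ the relative accuracy.

Let $T^\star(\nu)$ be the least number of rounds in which some zero-state algorithm meets the goal on every instance of Assumptions 1 and 3. It is nondecreasing in $\nu$. Define $T^\star_{\rm win}$ in the same way for Assumptions 2 and 3. Throughout, $\eta\in(0,1]$ is a slack parameter.

### 6.2 Descent with nearly equal weights

**Lemma 1 (Weights and variance).** Suppose that Assumptions 1 and 3 hold and that $\beta:=\nu+m^{r-1}\nu^r\le1$. Given the past, the direction of Algorithm 1 satisfies
$$\mathbb E\,g^k=\frac1m\sum_ia_i^k\nabla F_i(x^k)\quad\text{with}\quad|a_i^k-1|\le\gamma_r+r^{Cr}\beta,$$
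$$\mathbb E\|g^k\|^2\le r^{Cr}m^{r-2}\big(\|\nabla F(x^k)\|^2+\zeta^2+\sigma^2/s\big).$$

The proof is in Appendix A.

**Lemma 2 (Descent).** Under Assumption 3, let $x^{k+1}=x^k-\lambda g^k$. Suppose that, given the past,

- $\mathbb E\,g^k=\frac1m\sum_ia_i^k\nabla F_i(x^k)$ with $|a_i^k-1|\le(1-\eta/2)\gamma$, and
- $\mathbb E\|g^k\|^2\le M(\|\nabla F(x^k)\|^2+\zeta^2+\sigma^2/s)$.

Take $\lambda=\frac{\eta\varepsilon^2}{2LM(h^2+\sigma^2/s)}$ and $K=\lceil8M\Lambda/\eta^2\rceil$. Then $Y:=\frac1K\sum_{k<K}\mathbb E\|\nabla F(x^k)\|^2\le\varepsilon^2$.

*Proof.* We have $\frac1m\sum_i\|\nabla F_i\|^2\le\|\nabla F\|^2+\zeta^2$. Smoothness, telescoping and Cauchy–Schwarz therefore give
$$Y-(1-\eta/2)\gamma\sqrt{Y(Y+\zeta^2)}\le\frac\Delta{\lambda K}+\frac{L\lambda M}2\,(Y+\zeta^2+\sigma^2/s).$$
Suppose that $Y>\varepsilon^2$. Then $Y+\zeta^2\le Y/\gamma^2$, so the left side is at least $\eta Y/2$. On the right, the first term is at most $\eta\varepsilon^2/4<\eta Y/4$, and the second is at most $\eta Y/4$. This is a contradiction. ∎

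### 6.3 Main results

**Theorem 1 (Upper bound).** There is an absolute constant $C$ with the following property. Let $r\ge2$, and suppose that $\gamma_r\le(1-\eta)\gamma$ and $\nu+m^{r-1}\nu^r\le\eta\gamma\,r^{-Cr}$. Then FedCRE shows that
$$T^\star(\nu)\le r^{Cr}\eta^{-2}\Lambda\;m^{r-2}.$$

*Proof.* For $C$ large enough, Lemma 1 gives $|a_i^k-1|\le(1-\eta)\gamma+\eta\gamma/2$. Apply Lemma 2 with the value of $M$ from Lemma 1. Each block lasts $r$ rounds. ∎

**Theorem 2 (Lower bound).** Let $r\ge2$, and suppose that $(1+\eta)\gamma\le\gamma_{r-1}$ and $m\ge C(r^2\ln r+1/\gamma)/\eta$. Then
$$T^\star(0)\ge(c\eta^4/r)^r\;m^{r-2}.$$
This holds already for one-dimensional quadratics with exact gradients.

**Theorem 3 (Price of drift).**

1. If $(1+\eta)\gamma\le\gamma_1$ and $m\ge8/(\eta\gamma)$, then $T^\star(\nu)\ge\frac\eta8\,e^{m\alpha^2}$, where $\alpha=\min\{\delta\nu/2,\ \eta\gamma/16\}$.
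2. For every $\nu$, $T^\star(\nu)\le C\Lambda\,\delta^{-m}\ln(2/\gamma)$.
3. Fix all parameters except $m$ and $\nu$. If $r\ge2$, $\gamma<\gamma_{r-1}$ and $b<1-1/r$, then $T^\star(m^{-b})$ grows faster than every power of $m$.

**Theorem 4 (Windows).**

1. If $\gamma_1\le(1-\eta)\gamma$, then plain averaging gives $T^\star_{\rm win}\le CP\Lambda/\eta^2$.
2. If $(1+\eta)\gamma\le\gamma_1$, $\delta P$ is an integer and $m\ge8/(\eta\gamma)$, then $T^\star_{\rm win}=\infty$.

Theorems 2–4 are proved in Appendices B–D. Together with Theorem 1 they give the table of Section 1.

**Corollary 1.** Fix all parameters except $m$ and $\nu$, and suppose that $\gamma_r<\gamma<\gamma_{r-1}$ for some $r\ge2$. As $m\to\infty$:

- $T^\star(\nu)=\Theta(m^{r-2})$ if $\nu=o(m^{-1+1/r})$;
- $T^\star(m^{-b})$ is superpolynomial if $b<1-1/r$;
- $T^\star(\nu)=e^{\Theta(m)}$ for every fixed $\nu>0$;
- $T^\star_{\rm win}=\infty$ for all large $m$, if $\delta P$ is an integer.

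*Proof.* Choose $\eta$ with $\gamma_r\le(1-\eta)\gamma$ and $(1+\eta)\gamma\le\gamma_{r-1}$, and apply Theorems 1–4. ∎

The theorems also cover accuracies that improve with $m$.

**Corollary 2.** Fix $\delta$ and $a\in(0,1)$. If $\gamma=m^{-a}$ and $\Lambda\le m^{O(1)}$, then $T^\star(0)=m^{(a/\theta+o(1))\ln m}$.

*Proof.* With $\eta=1/2$, Theorems 1 and 2 each apply with some $r=(a/\theta)\ln m+O(1)$. For such $r$, $r\ln r=o(\ln^2m)$. ∎

**Remark 2.** The level $\gamma_1$ of plain averaging corresponds to a gradient norm of $\zeta(1-\delta)/(2\sqrt\delta)$. The case $r=2$ divides this by $2\cosh\theta>2$, in a number of rounds that does not depend on $m$. Each further level costs exactly one more factor of $m$.

**Remark 3 (Independence).** Xiang et al. (2026) conjecture that independence across clients is only a technical convenience in the analysis of FedSWE. Without client state it is essential. Appendix D shows that Theorem 4(2) also holds for i.i.d. rounds with correlated clients whose marginal probabilities are at least $\delta$.

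### 6.4 One bit of state suffices

Theorem 4 shows that, in the model for which FedSWE was designed, some means of linking visits is necessary. The following application of the standard sense-reversing barrier shows how little is enough.

**Proposition 1.** Under Assumptions 2 and 3, anonymous clients that each keep one bit can meet the goal in an expected number of rounds at most
$$C\Big(P+\frac{\ln m}\delta\Big)\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{ms\varepsilon^4}\Big).$$

*Proof.* All bits start at $0$. In epoch $k=1,2,\dots$, the server broadcasts the model and $k\bmod2$. An available client whose bit differs uploads a gradient and flips its bit. The epoch ends after $m$ uploads. Their average is unbiased, with variance at most $\sigma^2/(ms)$. The usual SGD bound (Ghadimi and Lan, 2013) gives the second factor.

The probability that some client misses $j$ full windows is at most $me^{-\delta Pj}$. Summing over $j$ bounds the expected length of an epoch by the first factor. ∎

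Assumption 1 implies Assumption 2 with $P=1$, so the proposition covers every row of the table.

## 7 Conclusion

Availability bias can be removed without linking any two visits of a client. We have found the optimal exponent of $m$ and the drift exponent at which polynomial complexity ends. Our upper and lower bounds still differ by a factor $\Lambda(r/\eta)^{O(r)}$. The optimal joint dependence on $m$ and $\Lambda$ remains open, as does the behavior exactly at the thresholds.

## Appendix A. Weights and Variance (Lemma 1)

**Coefficients.** The absolute values of the coefficients of $y$ sum to at most $7$. By the Chebyshev recurrence, those of $\mathcal T_r\circ y$, and hence those of $Q$, sum to at most $15^r$. The identity $\ln(1+pu)=\sum_j\kappa_j(p)\ln^j(1+u)/j!$ gives
$$p^k=\frac1{(k-1)!}\sum_{j=1}^k(-1)^{j-1}{k\brack j}\kappa_j(p).$$
The unsigned Stirling numbers ${k\brack j}$ sum over $j$ to $k!$. Therefore
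$$\sum_j|c_j|\le r\,15^r.\tag2$$

Also, $\kappa_k(p)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,p^{|\pi|}$, where $\pi$ ranges over the partitions of a $k$-element set. So $|\kappa_k'|\le\sum_\pi|\pi|!\le k^k$ on $[0,1]$.

**Mean.** Fix a block of rounds, its model $x$, and $2\le j\le r$. Let $X_{it}$ indicate that client $i$ is available in round $t$ of the block. Put
$$v_i=\nabla F_i(x),\qquad Z_i=\sum_{t=1}^j\omega^tX_{it},\qquad Z=\sum_iZ_i,\qquad A_{ik}=\sum_{t=1}^j\omega^{tk}\kappa_k(p_i^t).$$
The gradient noise is centered and independent of availability, so
$$\mathbb E\,U_j=\frac1j\sum_i\mathrm{Re}\,\mathbb E[Z_iZ^{j-1}]\;v_i.$$
The sum $\sum_{t=1}^j\omega^{tk}$ equals $0$ for $1\le k<j$ and equals $j$ for $k=j$. Since $|p_i^t-p_i^1|\le r\nu$, it follows that
$$|A_{ik}|\le r^2k^k\nu\le r^{3k}\nu\quad(k<j),\qquad|A_{ij}-j\kappa_j(p_i^1)|\le r^{3j}\nu.\tag3$$

Expand $\mathbb E[Z_iZ^{j-1}]$ as a sum, over the partitions of its $j$ factors, of products of joint cumulants. By multilinearity and independence, a part of size $k$ contributes $A_{ik}$ if it contains the factor $Z_i$, and $\sum_lA_{lk}$ otherwise.

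The partition with one part contributes $A_{ij}$. By (3), a partition with $q\ge2$ parts contributes at most $r^{3r}\nu(m\nu)^{q-1}\le r^{3r}\beta$ in modulus. There are at most $r^r$ partitions, so
$$\big|\tfrac1j\,\mathbb E[Z_iZ^{j-1}]-\kappa_j(p_i^1)\big|\le r^{4r}\beta.$$
Moreover $\mathbb E\,U_1=\sum_i\kappa_1(p_i^1)v_i$. By (2), the weight of client $i$ is within $r^{Cr}\beta$ of $Q(p_i^1)$. Now apply (1).

**Second moment.** Put $V=\|\nabla F(x)\|^2+\zeta^2+\sigma^2/s$. Then $\mathbb E\|U_1\|^2\le m^2V$.

Let $j\ge2$. Since $\beta\le1$, we have $\nu\le m^{-1/2}$. By (3),
$$|\mathbb EZ|\le r^2\sqrt m,\qquad\Big\|\mathbb E\sum_iZ_iv_i\Big\|\le r^2\Big(\sum_i\|v_i\|^2\Big)^{1/2}.$$
Hoeffding's inequality then gives $(\mathbb E|Z|^{4r})^{1/(4r)}\le Cr^2\sqrt m$.

A sum of independent centered vectors with norms at most $b_l$ has fourth moment at most $3(\sum_lb_l^2)^2$. Hence
$$\Big(\mathbb E\Big\|\sum_iZ_iv_i\Big\|^4\Big)^{1/2}\le Cr^4\sum_i\|v_i\|^2.$$
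Given the availabilities, the noise in $\sum_t\omega^tG_t$ is centered, with second moment at most $rm\sigma^2/s$. Cauchy–Schwarz now yields $\mathbb E\|U_j\|^2\le r^{Cr}m^jV$. With (2) and Minkowski's inequality, $\mathbb E\|g^k\|^2\le r^{Cr}m^{r-2}V$. ∎

## Appendix B. Reduction to Head Counts

**Lemma 3.** Let $m-1\le n+n'\le m$ and $(1+\eta/2)\gamma m\le n-n'\le2\gamma m$. Give a group of $n$ clients and a group of $n'$ clients availability processes from the class under study, or mixtures of such processes. Let $\mathcal P$ and $\mathcal P'$ be the laws of their head counts over $T$ rounds. If a zero-state algorithm meets the goal on the class in $T$ rounds, then $\mathrm{TV}(\mathcal P,\mathcal P')\ge\eta/4$.

*Proof.* Run the two groups independently. Take $x^0=0$ and $F_i(x)=(Lx-u_i)^2/(2L)$, with exact gradients.

In instance $+$, the first group has $u_i=h$ and the second has $u_i=-h$. In instance $-$, the signs are reversed. A leftover client, if there is one, has $u_i=0$ and is always available.

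Put $\bar u=h(n-n')/m$, so that $(1+\eta/2)\varepsilon\le\bar u\le2\varepsilon$. Then $\nabla F(x)=Lx\mp\bar u$. The initial gap is $\bar u^2/(2L)\le\Delta$, and the dissimilarity is at most $h^2-\bar u^2\le\zeta^2$. Thus Assumption 3 holds.

The algorithm observes only how many clients of each sign are present. These observations have laws $\mathcal P\times\mathcal P'$ and $\mathcal P'\times\mathcal P$, whose distance $\tau$ is at most $2\,\mathrm{TV}(\mathcal P,\mathcal P')$. The guarantee extends to mixtures by averaging. Since $(Lx-\bar u)^2+(Lx+\bar u)^2\ge2\bar u^2$ for all $x$, we get $2\varepsilon^2\ge2\bar u^2(1-\tau)$. Hence $\tau\ge1-(1+\eta/2)^{-2}\ge\eta/2$. ∎

## Appendix C. The Stationary Lower Bound (Theorem 2)

### C.1 Populations with equal power sums

**Lemma 4.** If real numbers $t_1,\dots,t_{r-1}$ satisfy $\sum_j|t_j|/j\le1/3$, then there are $w_1,\dots,w_r\in[-1,1]$ with $\sum_i\mathcal T_j(w_i)=t_j$ for $1\le j<r$.

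*Proof.* Write $\exp(-2\sum_jt_jz^j/j)=\sum_{j\ge0}b_jz^j$. Then $b_0=1$ and $\sum_{j\ge1}|b_j|\le e^{2/3}-1<1$. So the polynomial $\sum_{j<r}b_j\mathcal T_{r-j}(w)$ has the sign of $\mathcal T_r$ at the $r+1$ extremal points of $\mathcal T_r$. It therefore has $r$ roots $w_i\in(-1,1)$. Substituting $w=(z+1/z)/2$ and multiplying by $2z^r$ gives
$$\prod_i(1-2w_iz+z^2)=\sum_{j<r}b_j(z^j+z^{2r-j}).$$
Take logarithms, use $\ln(1-2wz+z^2)=-2\sum_{j\ge1}\mathcal T_j(w)z^j/j$, and compare the coefficients of degree below $r$. ∎

**Lemma 5.** Under the hypotheses of Theorem 2, there are two lists of probabilities in $[\delta,1]$ such that:

- their lengths $n,n'$ satisfy the conditions of Lemma 3;
- their power sums of orders $1,\dots,r-1$ are equal;
- each contains $\ell\ge\eta m/16$ entries equal to $1/2$.

*Proof.* For $0\le l<r$, define $\pi_l\in[\delta,1]$ by $y(\pi_l)=\cos(l\pi/(r-1))$. Lagrange interpolation gives numbers $\mu_l$ with $f(0)=\sum_l\mu_lf(\pi_l)$ whenever $\deg f<r$. Because $y(0)>1$, the sign of $\mu_l$ is $(-1)^l$. Taking $f=1$ and $f=\mathcal T_{r-1}\circ y$ gives
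$$\sum_l\mu_l=1,\qquad\sum_l|\mu_l|=1/\gamma_{r-1}.$$

*Rounding.* Let $J=\lceil(1+\eta/2)\gamma m\rceil\le2\gamma m$. By rounding partial sums, choose integers $z_l$ with $|z_l-J\mu_l|\le1$ and $\sum_lz_l=J$. Put $|z_l|$ copies of $\pi_l$ in the first list if $z_l>0$, and in the second list otherwise.

The polynomials $f_j=\mathcal T_j\circ y-\cosh(j\theta)$, $1\le j<r$, have the same span as $p,\dots,p^{r-1}$. Their sums over the two lists differ by
$$D_j=\sum_lz_lf_j(\pi_l)=\sum_l(z_l-J\mu_l)\,\mathcal T_j(y(\pi_l)),$$
so $|D_j|\le r$.

*Correction.* Let $B=\lceil3r(1+\ln r)\rceil$. Apply Lemma 4 with $t_j=-D_j/B$, and append $B$ copies of each point $y^{-1}(w_i)$ to the first list. Do the same for the second list with $t_j=0$. Both lists grow by $rB$ entries, and all the differences vanish.

*Padding.* The number of entries so far is at most
$$J/\gamma_{r-1}+r+2rB\le(1-\eta/4)m+1/\gamma+r+2rB\le(1-\eta/8)m-1.$$
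Append equally many entries $1/2$ to both lists until the total is $m-1$ or $m$. The difference of the lengths is still $J$. ∎

Let $\Phi$ and $\tilde\Phi$ be the probability generating functions of the two head counts in one round. They are products of factors $1+p(w-1)$. Expanding their logarithms and cancelling the first $r-1$ terms gives
$$|\ln\Phi(1+u)-\ln\tilde\Phi(1+u)|\le\sum_{j\ge r}\frac{m|u|^j}j\le m|u|^r\qquad(|u|\le\tfrac12).\tag4$$

### C.2 Hellinger distance

**Lemma 6.** The one-round laws $q$ and $\tilde q$ of the two head counts satisfy
$$H^2(q,\tilde q)\le(Cr)^r(m/\ell)^{2r+1}m^{2-r}.$$

*Proof.* The two laws have the same mean $\mu$. Fix an integer $k$ and put $\rho_k=|k-\mu|/\ell$. Suppose first that $m(10\rho_k)^r\le1$. In particular, $\rho_k\le1/10$.

*Step 1: a lower bound on $q(k)$.* For $z>0$, the tilted law $j\mapsto q(j)z^j/\Phi(z)$ is that of a sum of independent Bernoulli variables with parameters $pz/(1-p+pz)$. Each parameter is nondecreasing in $z$. For $|z-1|\le1/2$, each of the $\ell$ entries $1/2$ moves by at least $|z-1|/5$. Hence some $z$ with $|z-1|\le5\rho_k$ makes the tilted mean equal to $k$.

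If a sum of independent Bernoulli variables has an integer mean, that integer is its mode (Darroch, 1964). By Chebyshev's inequality, the tilted law puts mass at least $3/4$ on at most $3\sqrt m$ integers. Therefore
$$q(k)\ge\frac{\Phi(z)z^{-k}}{4\sqrt m}.\tag5$$

*Step 2: an upper bound on $|q(k)-\tilde q(k)|$.* Let $w=ze^{\mathrm it}$ with $|t|\le\pi$, so that $|w-1|\le5\rho_k+|t|$. We have
$$\frac{|1+w|^2}{(1+z)^2}=1-\frac{4z\sin^2(t/2)}{(1+z)^2}\le e^{-2t^2/25}.$$
The entries $1/2$ thus give $|\Phi(w)|\le\Phi(z)e^{-\ell t^2/25}$, and likewise for $\tilde\Phi$. By (4), $\tilde\Phi(z)\le e\,\Phi(z)$. Moreover,
$$|\Phi(w)-\tilde\Phi(w)|\le m(2|w-1|)^r\max\{|\Phi(w)|,|\tilde\Phi(w)|\}.$$
This follows from (4) when $|w-1|\le1/2$, and is trivial otherwise. Cauchy's formula on the circle $|w|=z$, together with (5), gives
$$\frac{|q(k)-\tilde q(k)|}{q(k)}\le Cm^{3/2}\int_{\mathbb R}(10\rho_k+2|t|)^re^{-\ell t^2/25}\,dt\le C^rm\sqrt{\frac m\ell}\Big(\rho_k^r+(r/\ell)^{r/2}\Big).$$

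*Step 3: summation.* For these $k$, use $(\sqrt q-\sqrt{\tilde q})^2\le(q-\tilde q)^2/q$. For all other $k$, use $(\sqrt q-\sqrt{\tilde q})^2\le(q+\tilde q)\,m^2(10\rho_k)^{2r}$. This gives
$$H^2(q,\tilde q)\le C^rm^2\,\frac m\ell\sum_k\big(q(k)+\tilde q(k)\big)\big(\rho_k^{2r}+(r/\ell)^r\big).$$
By Hoeffding's inequality, the mean of $\rho_k^{2r}$ under either law is at most $(Crm/\ell^2)^r$. The lemma follows. ∎

*Proof of Theorem 2.* Use the lists of Lemma 5 as stationary availability probabilities. If $T$ rounds suffice, Lemma 3 gives $\eta^2/16\le T\,H^2(q,\tilde q)$. Lemma 6 and $m/\ell\le16/\eta$ then give $T\ge\eta^{2r+3}(c/r)^rm^{r-2}$. Finally, $2r+3\le4r$. ∎

## Appendix D. Non-Stationary Availability (Theorems 3 and 4)

### D.1 Upper bounds

*Proof of Theorem 3(2).* Hold the model fixed for $\lceil\delta^{-m}\ln(2/\gamma)\rceil$ rounds. Take $g=G_t/m$ from the first round with $N_t=m$, and $g=0$ if there is none. The latter has probability at most $\gamma/2$. So Lemma 2 applies with $\eta=M=1$. ∎

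*Proof of Theorem 4(1).* Hold the model fixed for one window, and take $g=\frac2{(1+\delta)mP}\sum_tG_t$. Every weight lies in
$$\Big[\frac{2\delta}{1+\delta},\frac2{1+\delta}\Big]=[1-\gamma_1,1+\gamma_1].$$
So Lemma 2 applies with $M=4$. ∎

### D.2 A small population imitates a large one

Suppose that $(1+\eta)\gamma\le\gamma_1$ and $m\ge8/(\eta\gamma)$. Take
$$n=\big\lceil(1+(1+\eta/2)\gamma)\,m/2\big\rceil,\qquad n'=m-n.$$
These sizes satisfy the conditions of Lemma 3. Also $n'-\delta n\ge(1+\delta)(m\eta\gamma/4-1)\ge m\eta\gamma/8$, so
$$v_0:=n'/n\ge\delta+\eta\gamma/8.\tag6$$

*Proof of Theorem 4(2) and Remark 3.* Let the small group be always available. Let the large group take turns in cyclic order, with $n'$ clients per round. By (6), each of its clients appears at least $\lfloor Pv_0\rfloor\ge\delta P$ times per window. All probabilities are $0$ or $1$, so independence holds trivially. Both head counts are always $n'$, and Lemma 3 rules out every $T$.

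For Remark 3, instead draw a uniformly random set of $n'$ clients from the large group in each round. ∎

*Proof of Theorem 3(1).* Give the large group the constant probability $\delta$. Its head count $N$ can be realized as the number of $n$ independent uniform variables on $[0,1]$ that are at most $\delta$.

Let $W$ be the $(n'+1)$th smallest of these variables. Given $W$, the $n'$ smaller ones are distributed as independent uniform variables on $[0,W]$. Thus, given $W$, and if $W>\delta$, the count $N$ has law $\mathrm{Bin}(n',\delta/W)$.

In each round draw a fresh $W$. Give every client of the small group the probability $\delta/W$ if $|W-v_0|\le\alpha$, and $\delta/v_0$ otherwise. By (6), $v_0-\alpha>\delta$. These probabilities therefore lie in a subinterval of $[\delta,1]$ of length at most $2\alpha/\delta\le\nu$. Every realization satisfies Assumption 1.

The two head counts can be coupled to agree whenever $|W-v_0|\le\alpha$. By Hoeffding's inequality, this fails with probability at most $2e^{-2n\alpha^2}\le2e^{-m\alpha^2}$ per round. Lemma 3 gives $\eta/4\le2Te^{-m\alpha^2}$. ∎

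### D.3 Small drift hides the higher cumulants

*Proof of Theorem 3(3).* Fix $\eta$ with $(1+\eta)\gamma\le\gamma_{r-1}$. For $r=2$, the claim follows from part (1).

Let $r\ge3$. Increasing $b$ shrinks the class, so we may assume that $1/2<b<1-1/r$. Take the lists of Lemma 5, and put $\nu=m^{-b}$ and $S=\ell\nu$. Then $S^r/m\to\infty$ and $S\le m^{1-b}$.

In each round, replace the $\ell$ entries $1/2$ of the first list by $1/2+\nu\xi$, with one fresh $\xi$ uniform on $[0,1]$. Do the same for the second list with a variable $\tilde\xi\in[0,1]$, whose law is chosen below. For large $m$, every realization satisfies Assumption 1. The generating functions become $\Phi(w)\Psi(\tau)$ and $\tilde\Phi(w)\tilde\Psi(\tau)$, where
$$\tau=2S\,\frac{w-1}{w+1},\qquad\Psi(\tau)=\mathbb E(1+\xi\tau/\ell)^\ell,\qquad\tilde\Psi(\tau)=\mathbb E(1+\tilde\xi\tau/\ell)^\ell.$$

*Choice of $\tilde\xi$.* Regard $\Gamma=\Psi\,\Phi/\tilde\Phi$ as a function of $\tau$. For large $m$ it is analytic on $|\tau|\le1$, where $|w-1|\le2/S$ and $|\Psi|\le e$. By (4), $\Gamma-\Psi\to0$ uniformly on this disc. Also $\Gamma(0)=1$, and the Taylor coefficients of $\Gamma$ are real.

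Fix an integer $R$. The coefficient of $\tau^j$ in $\tilde\Psi$ is $\binom\ell j\ell^{-j}\,\mathbb E\tilde\xi^j$, and $\binom\ell j\ell^{-j}\to1/j!$. So $\tilde\Psi$ and $\Gamma$ agree below degree $R$ if the moments $\mathbb E\tilde\xi^j$, $j<R$, take prescribed values of the form $\frac1{j+1}+o(1)$. The value for $j=0$ is exactly $1$.

The $R\times R$ Hilbert matrix is invertible, so some polynomial of degree below $R$ has these moments on $[0,1]$. It equals $1+o(1)$ uniformly. For large $m$ it is a probability density, and we take it as the law of $\tilde\xi$. By Schwarz's lemma,
$$|\tilde\Psi(\tau)-\Gamma(\tau)|\le6|\tau|^R\qquad(|\tau|\le1).$$

*Comparison of the laws.* Let $w=e^{\mathrm it}$, and consider the two characteristic functions.

- If $|t|\le m^{-1/2}\ln m$, then $|\tau|\le2S|t|\le2m^{1/2-b}\ln m$. Since $|\tilde\Phi(w)|\le1$, the two functions differ by at most $6(2m^{1/2-b}\ln m)^R$.
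- If $m^{-1/2}\ln m<|t|\le\pi$, both are at most $e^{-c\ell t^2}\le e^{-c\eta\ln^2m}$ in modulus, because $\ell$ of the probabilities lie in $[1/2,3/4]$.

The counts lie in $\{0,\dots,m\}$. By Fourier inversion, their distance in one round is at most $m+1$ times the largest difference of the characteristic functions. Since $b>1/2$ and $R$ is arbitrary, this can be made smaller than any fixed power of $1/m$. Lemma 3 completes the proof. ∎
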